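\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Hd}{\mathbb{H}_d}
\newcommand{\Pauli}{\mathsf{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{An elementary convergence proof for quantum state tomography\\ via Riemannian gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A density matrix of low rank can be reconstructed from a small random sample of its Pauli expectation values. Hsu, Kuo, Yu, Cai and Hsieh proved that Riemannian gradient descent (RGD) does this with a universal contracting factor, down to the noise level, from $O(\kappa^2r^2d\log^6 d)$ observables. Here $d$ is the dimension, $r$ the rank and $\kappa$ the condition number. Their argument builds on an earlier analysis of RGD and on Liu's restricted isometry theorem, whose proof uses Gaussian processes and entropy duality in Banach spaces. We give a complete proof, restricted isometry included, in about two pages. Beyond elementary linear algebra and probability, it quotes only the Eckart--Young theorem and the Golden--Thompson inequality. One bilinear estimate controls both the initialization and the iterations, and the restricted isometry property follows from a greedy approximation and a union bound. The proof also lowers $\log^6 d$ to $\log^4 d$.
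\end{abstract}

\section{Introduction}

The state of $n$ qubits is a density matrix $\rho$ of size $d=2^n$, and tomography is the task of estimating it from measurements. A general state has $d^2-1$ real parameters, but a state of rank $r$ has only $O(rd)$. Compressed sensing exploits this gap: up to logarithmic factors, $rd$ random Pauli observables determine the state \cite{Gross,Liu}.

To make the computation cheap as well, one can keep every iterate of the reconstruction at low rank. Riemannian gradient descent (RGD) \cite{Wei} is a method of this kind. Hsu, Kuo, Yu, Cai and Hsieh \cite{Hsu} applied it to noisy Pauli data and showed that its rate of convergence does not depend on the state. The purpose of this paper is to give a short, self-contained proof of their main theorem, \cite[Theorem 3]{Hsu}.

Sec.\ \ref{S:overview} states the result, Sec.\ \ref{S:technical} explains what has been simplified, and Sec.\ \ref{S:related} records where the ideas come from. Sec.\ \ref{S:preliminary} fixes the setting. The main theorem is stated and proved in Sec.\ \ref{S:RGD}, and Sec.\ \ref{S:conclusion} concludes. The restricted isometry property (RIP) is proved in the appendix.

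\subsection{Overview of the main results\label{S:overview}}

The data are $y=\A(\rho)+z\in\mathbb{R}^m$. The map $\A$ lists $m$ random Pauli expectation values, suitably scaled, and the noise obeys $\|\A^\dagger(z)\|\le\lambda$. The nonzero eigenvalues of $\rho$ are $\sigma_1\ge\dots\ge\sigma_r$, with $\sigma_1/\sigma_r\le\kappa$. RGD starts from the best rank $r$ approximation $X_0$ of $\A^\dagger(y)$.

\begin{theorem}
(Simplified) There are absolute constants $C_1,C_2>0$ such that, if $\lambda\le C_1\sigma_r/\sqrt r$ and $m\ge C_2\kappa^2r^2d\log^4 d$, then with high probability the RGD iterates satisfy
\[
\|X_k-\rho\|_F\le 2^{-k}\|X_0-\rho\|_F+6\sqrt r\,\lambda\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The precise version is Theorem \ref{Thm:main}. It has the same algorithm and the same error bound as \cite{Hsu}, under a weaker requirement on $m$. One draw of the observables serves all admissible states and noise vectors.

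\subsection{Technical Contribution\label{S:technical}}

The existing proof has a deterministic part and a probabilistic part. We simplify both, and the larger saving is in the second.

\begin{itemize}
\item \emph{From the RIP to convergence.} In \cite{Hsu} the error of a step is split into four terms, three of which are bounded by results of \cite{Wei}. The initial point has its own lemma, and the noise is tracked by two coupled recursions that are closed by numerical evaluation. Here we use that a tangent space and $\rho$ together span a \emph{linear} space of matrices of rank at most $3r$. On such a space the RIP is a bound on a symmetric bilinear form. This single estimate (Lemma \ref{Lem:gradient}) handles the line search, the tangent and cross terms, the noise and the initial point. A one-line identity and a one-line induction complete the proof.

\item \emph{From random sampling to the RIP.} For this step \cite{Hsu} quotes Liu \cite{Liu}. Liu's proof uses symmetrization, a Gaussian comparison, Dudley's inequality and a concentration inequality in Banach spaces. Its covering numbers come from Maurey's method and entropy duality \cite{GMPT}, through the uniform convexity and the type of Schatten classes. We need none of these tools. A greedy procedure approximates the Pauli coefficients of any matrix of unit nuclear norm, and we count its possible outputs. A scalar inequality, valid for unbounded variables, then lets us add up the sampling errors over all scales of approximation without any truncation.
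\end{itemize}

A reader who takes Liu's theorem for granted, as \cite{Hsu} does, obtains the original theorem from Sec.\ \ref{S:proof} alone.

\subsection{Related work\label{S:related}}

Wei, Cai, Chan and Leung \cite{Wei} proved convergence of RGD under the RIP for noiseless data. The plan of our deterministic part is theirs: start close to $\rho$, and use that the component of $\rho$ normal to the tangent space is quadratic in the error. The inequality (\ref{Eq:basic}) is the usual first step in the analysis of iterative hard thresholding \cite[Chapter 6]{FR}. We claim no novelty for it, for the identity (\ref{Eq:normal}), or for the use of an invariant ball.

The closest later result that we know is due to Cai, Huang and You \cite{CHY}. They treat quantized Pauli data and a variant of RGD that projects onto density matrices. Their analysis combines a local contraction, a separate spectral norm estimate for the initial point, and the Pauli RIP at Liu's sampling rate. Their guarantee is for a fixed state, and its $\kappa$-dependent term has fewer logarithms than ours. The review \cite{QWZ} also states the Pauli RIP with $\log^6d$, and we do not know of an earlier statement with $\log^4d$.

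The greedy procedure in Lemma \ref{Lem:net} is the matrix multiplicative weights method, as used for online learning of quantum states \cite{ACHKN}. Covering a set by the possible outputs of an online algorithm is an idea found in Zhang \cite{Zhang}. Dadush, Jiang and Reis \cite{DJR} used it for the nuclear norm ball in work on matrix discrepancy, and Lemma \ref{Lem:net} is a variant of their covering bound.

Summing over scales is a form of chaining, as in the RIP proof of Rudelson and Vershynin \cite{RV}. For sparse vectors, Bourgain \cite{Bourgain} and Haviv and Regev \cite{HR} carried it out with union bounds in place of Gaussian processes. The argument of \cite{HR} sorts the coordinates by magnitude. We avoid that step by using (\ref{Eq:deviation}), a simple self-normalized inequality of the kind studied in \cite{BT,Delyon}.

\section{Preliminary\label{S:preliminary}}

This section lists the facts that we quote and describes the measurement model.

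\subsection{Notations}

Let $d=2^n\ge2$ and $L=\ln(2d)$. All matrices belong to the real vector space $\Hd$ of Hermitian $d\times d$ matrices, with inner product $\langle M,N\rangle=\Tr(MN)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. They satisfy
\[
|\langle M,N\rangle|\le\|M\|_*\|N\|,\qquad \|M\|_*\le\sqrt{\rank M}\,\|M\|_F .
\]
The hard thresholding operator $\mathcal{H}_r$ keeps $r$ eigenvalues of largest modulus, with ties broken arbitrarily, and sets the others to zero. We use two classical results.

\begin{itemize}
\item \emph{Eckart--Young} \cite{EY}: $\|\mathcal{H}_r(W)-W\|_F\le\|N-W\|_F$ whenever $\rank N\le r$.
\item \emph{Golden--Thompson} \cite{Golden,Thompson}: $\Tr e^{M+N}\le\Tr(e^Me^N)$ for $M,N\in\Hd$.
\end{itemize}

Let $\Pauli$ be the set of the $d^2$ Pauli observables, that is, the $n$-fold tensor products of the identity and the three Pauli matrices. Each has spectral norm $1$, and the matrices $S/\sqrt d$, $S\in\Pauli$, form an orthonormal basis of $\Hd$.

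\subsection{Pauli sampling and restricted isometry property}

Draw $S_1,\dots,S_m$ independently and uniformly from $\Pauli$. The sensing map and its adjoint are
\begin{equation}
(\A(X))_i=\sqrt{\frac dm}\,\Tr(S_iX),\qquad \A^\dagger(y)=\sqrt{\frac dm}\,\sum_{i=1}^m y_iS_i .
\label{Eq:A}
\end{equation}

\begin{definition}
The RIP constant $\delta_s$ is the least $\delta\ge0$ for which
\begin{equation}
\bigl|\,\|\A(X)\|_2^2-\|X\|_F^2\,\bigr|\le\delta\,\|X\|_F^2
\label{Eq:RIP}
\end{equation}
holds for every $X\in\Hd$ of rank at most $s$.
\end{definition}

\begin{theorem}
\label{Thm:RIP}
Let $s\ge1$, $0<\delta\le1$ and $u\ge4$, and suppose that $m\ge10^5\,u\,\delta^{-2}sdL^4$. With probability at least $1-e^{-u}$, Eq.\ (\ref{Eq:RIP}) holds for all $X\in\Hd$ with $\|X\|_*\le\sqrt s\,\|X\|_F$. In particular $\delta_s\le\delta$.
\end{theorem}

The proof is in Appendix \ref{App:RIP}. We have not tried to optimize numerical constants.

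\section{Tomography via Riemannian gradient descent\label{S:RGD}}

RGD minimizes $\frac12\|y-\A(X)\|_2^2$ over Hermitian matrices of rank at most $r$. Let $Q_k$ be the orthogonal projector onto the kernel of the iterate $X_k$. The tangent space at $X_k$ and the orthogonal projection onto it are
\[
T_k=\{M\in\Hd: Q_kMQ_k=0\},\qquad \mathcal{P}_{T_k}(M)=M-Q_kMQ_k .
\]
Clearly $X_k\in T_k$. Every $M\in T_k$ equals $(\mathbf I-Q_k)M+Q_kM(\mathbf I-Q_k)$, and so has rank at most $2r$.

\begin{algorithm}[H]
\caption{RGD \cite{Wei,Hsu}}
\label{alg:RGD}
\begin{algorithmic}
\STATE Set $X_0=\mathcal{H}_r(\A^\dagger(y))$.
\FOR{$k=0,1,\ldots$}
\STATE 1. $G_k=\A^\dagger(y-\A(X_k))$.
\STATE 2. $\alpha_k=\|\mathcal{P}_{T_k}(G_k)\|_F^2\,/\,\|\A\mathcal{P}_{T_k}(G_k)\|_2^2$, with $\alpha_k=1$ if $\mathcal{P}_{T_k}(G_k)=0$.
\STATE 3. $W_k=X_k+\alpha_k\mathcal{P}_{T_k}(G_k)$.
\STATE 4. $X_{k+1}=\mathcal{H}_r(W_k)$.
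\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The main theorem}

\begin{theorem}
\label{Thm:main}
(main result) Fix any $\bar\gamma\in(0,1)$, and put $C_1=\bar\gamma(1-\bar\gamma)/24$ and $C_2=4\cdot10^8/\bar\gamma^2$. Let $r\ge1$, $\kappa\ge1$ and $u\ge4$, and let $\A$ be the map (\ref{Eq:A}) with
\[
m\ge C_2\,u\,\kappa^2r^2d\,\ln^4(2d).
\]
With probability at least $1-e^{-u}$, we have $\delta_{3r}\le\bar\gamma/(33\kappa\sqrt r)$ and the following holds. Let $\rho$ be any density matrix of rank $r$ with $\sigma_1/\sigma_r\le\kappa$, and let $y=\A(\rho)+z$ with $\|\A^\dagger(z)\|\le\lambda\le C_1\sigma_r/\sqrt r$. Then every iterate of Algorithm \ref{alg:RGD} has rank at most $r$ and satisfies
\begin{equation}
\|X_k-\rho\|_F\le\|X_0-\rho\|_F\cdot\bar\gamma^k+\frac{2\sqrt{2r}\,\lambda}{1-\delta_{3r}}\cdot\frac1{1-\bar\gamma}.
\label{Eq:main}
\end{equation}
\end{theorem}

\begin{remark}
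Eq.\ (\ref{Eq:main}) is exactly the bound of \cite[Theorem 3]{Hsu}. Since $\ln^4(2d)\le34\ln^6d$ for $d\ge2$, that theorem follows by taking, say, $\bar\gamma=1/2$. Its failure probability, inherited from \cite{Liu}, is exponentially small in $m/(\kappa^2r^2d\log^6d)$. Ours is exponentially small in $m/(\kappa^2r^2d\log^4d)$.
\end{remark}

\subsection{The Proof of Theorem \ref{Thm:main}\label{S:proof}}

Apply Theorem \ref{Thm:RIP} with $s=3r$. Since $10^5\cdot3\cdot33^2\le4\cdot10^8$, with probability at least $1-e^{-u}$ we have $\delta:=\delta_{3r}\le\bar\gamma/(33\kappa\sqrt r)$. We use nothing else about $\A$. Put
\[
\beta=\frac{4\delta}{1-\delta},\qquad \omega=\frac{2\sqrt{2r}\,\lambda}{1-\delta},\qquad R=\frac{\bar\gamma\sigma_r}4 .
\]
As $1-\delta\ge32/33$, the hypotheses give
\begin{equation}
\beta\le\frac{\bar\gamma}{8\kappa\sqrt r},\qquad \omega\le\frac{(1-\bar\gamma)R}{2}.
\label{Eq:small}
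\end{equation}
The next lemma says that a gradient step lands close to $\rho$ when it is tested against a matrix of low rank.

\begin{lemma}
\label{Lem:gradient}
Let $X,M\in\Hd$, $G=\A^\dagger(y-\A(X))$ and $1/\alpha\in[1-\delta,1+\delta]$. Suppose that $\rank M\le2r$, and that every real linear combination of $M$ and $X-\rho$ has rank at most $3r$. Then
\[
2\langle M,\,X+\alpha G-\rho\rangle\le\bigl(\beta\|X-\rho\|_F+\omega\bigr)\|M\|_F .
\]
\end{lemma}

\begin{proof}
Consider the symmetric form $b(N,N')=\langle N,N'\rangle-\alpha\langle\A(N),\A(N')\rangle$ on the span of $M$ and $X-\rho$. For a unit vector $N$ of this span, both $1/\alpha$ and $\|\A(N)\|_2^2$ lie in $[1-\delta,1+\delta]$, so $|b(N,N)|\le2\alpha\delta$. Being symmetric, $b$ therefore has norm at most $2\alpha\delta$. Hence
\[
\langle M,X+\alpha G-\rho\rangle=b(M,X-\rho)+\alpha\langle M,\A^\dagger(z)\rangle
\le\alpha\bigl(2\delta\|X-\rho\|_F+\sqrt{2r}\,\lambda\bigr)\|M\|_F ,
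\]
and $\alpha\le1/(1-\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
The iterates have rank at most $r$ by construction. Write $\Delta_k=X_k-\rho$, $e_k=\|\Delta_k\|_F$ and $W_{-1}=\A^\dagger(y)$. For all $k\ge0$, Eckart--Young gives $\|\Delta_k-(W_{k-1}-\rho)\|_F\le\|W_{k-1}-\rho\|_F$. Squaring,
\begin{equation}
e_k^2\le2\langle\Delta_k,\,W_{k-1}-\rho\rangle .
\label{Eq:basic}
\end{equation}

{\it Bounding the initial error}: Combine (\ref{Eq:basic}) with Lemma \ref{Lem:gradient} for $X=0$, $\alpha=1$ and $M=\Delta_0$. This gives $e_0\le\beta\|\rho\|_F+\omega$. Since $\|\rho\|_F\le\kappa\sqrt r\,\sigma_r$, Eq.\ (\ref{Eq:small}) shows that $e_0\le R$.

{\it Bounding one step}: Since $X_k\in T_k$,
\[
W_k-\rho=\mathcal{P}_{T_k}(X_k+\alpha_kG_k-\rho)-Q_k\rho Q_k .
\]
Let $\rho^+$ be the pseudoinverse of $\rho$, of spectral norm $1/\sigma_r$. From $\rho=\rho\rho^+\rho$ and $Q_k\rho=-Q_k\Delta_k$ we get
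\begin{equation}
Q_k\rho Q_k=Q_k\Delta_k\,\rho^+\Delta_kQ_k,\qquad\text{so}\qquad\|Q_k\rho Q_k\|_F\le e_k^2/\sigma_r .
\label{Eq:normal}
\end{equation}
Now let $M=\mathcal{P}_{T_k}(\Delta_{k+1})$, which has rank at most $2r$ and $\|M\|_F\le e_{k+1}$. Both $M$ and $\Delta_k$ lie in the linear space $T_k+\mathbb{R}\rho$, whose elements have rank at most $3r$. Also $1/\alpha_k\in[1-\delta,1+\delta]$, by the RIP for $\mathcal{P}_{T_k}(G_k)$. So Lemma \ref{Lem:gradient} applies with $X=X_k$, and (\ref{Eq:basic}) yields
\[
e_{k+1}^2\le2\langle M,X_k+\alpha_kG_k-\rho\rangle-2\langle\Delta_{k+1},Q_k\rho Q_k\rangle
\le\Bigl(\beta e_k+\omega+\frac{2e_k^2}{\sigma_r}\Bigr)e_{k+1}.
\]

{\it Induction}: If $e_k\le R$, then $\beta+2e_k/\sigma_r\le\bar\gamma$, and so $e_{k+1}\le\bar\gamma e_k+\omega\le R$ by (\ref{Eq:small}). As $e_0\le R$, this holds for every $k$. Therefore $e_k\le\bar\gamma^ke_0+\omega/(1-\bar\gamma)$, which is (\ref{Eq:main}).
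\end{proof}

The number of iterations can be read off from the same recursion.

\begin{corollary}
In the setting of Theorem \ref{Thm:main} with $\bar\gamma=1/2$, let $\varepsilon>0$. Then $\|X_k-\rho\|_F\le\varepsilon\|\rho\|_F+6\sqrt r\,\lambda$ as soon as $k\ge\log_2\bigl(1/(16\kappa\sqrt r\,\varepsilon)\bigr)$.
\end{corollary}

\begin{proof}
From $e_0\le\beta\|\rho\|_F+\omega$ and $e_{k+1}\le e_k/2+\omega$ we get $e_k\le2^{-k}\beta\|\rho\|_F+2\omega$. Here $\beta\le1/(16\kappa\sqrt r)$ and $\omega\le3\sqrt r\,\lambda$.
\end{proof}

\section{Conclusion\label{S:conclusion}}

The guarantee of \cite{Hsu} comes down to two facts. First, a gradient step nearly reaches $\rho$ when it is viewed inside a linear space of low rank matrices that contains the current error. Second, the Pauli coefficients of a matrix of unit nuclear norm are determined to accuracy $t$ by a list of $O(t^{-2}\log d)$ signed Pauli observables. The first fact gives convergence under the RIP, and the second gives the RIP. Theorem \ref{Thm:RIP} makes no reference to RGD, so it can also replace Liu's theorem in other analyses of Pauli tomography.

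\appendix

\section{Appendix}

To a matrix $X\in\Hd$ we associate the function $x(S)=|\Tr(SX)|$ on $\Pauli$. If $\|X\|_*\le1$, then $0\le x\le1$. Both proofs below use the scalar inequality
\begin{equation}
e^a\le1+a+a^2\qquad(|a|\le1).
\label{Eq:exp}
\end{equation}

\subsection{Lemma \ref{Lem:net}: counting approximate Pauli coefficients}

\begin{lemma}
\label{Lem:net}
For each integer $j\ge1$, let $h_j=\min\{32\cdot4^jL^2,\ 2^jd^2\}$. There is a set $\mathsf F_j$ of at most $e^{h_j}$ nonnegative functions on $\Pauli$ such that, whenever $\|X\|_*\le1$, some $x_j\in\mathsf F_j$ satisfies
\[
x-2^{-j}\le x_j\le x .
\]
\end{lemma}

\begin{proof}
Rounding the values of $x$ down to multiples of $2^{-j}$ produces at most $(2^j+1)^{d^2}\le\exp(2^jd^2)$ functions. It remains to find a family of size at most $\exp(32\cdot4^jL^2)$.

Put $t=2^{-j-2}$, and for $K\in\Hd$ define
\[
\Phi(K)=\ln\Tr\cosh K-\langle K,X\rangle,\qquad Y_K=\frac{\sinh K}{\Tr\cosh K}.
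\]
We have $\Phi(0)=\ln d$. We also have $\Phi\ge-\ln2$ everywhere, because $\Tr\cosh K\ge e^{\|K\|}/2$ and $\langle K,X\rangle\le\|K\|$.

Let $S\in\pm\Pauli$. Golden--Thompson and (\ref{Eq:exp}) give $\Tr e^{\pm(K+tS)}\le\Tr\bigl[e^{\pm K}\bigl((1+t^2)\mathbf I\pm tS\bigr)\bigr]$. Averaging over the two signs,
\[
\Tr\cosh(K+tS)\le\bigl(1+t^2+t\langle S,Y_K\rangle\bigr)\Tr\cosh K .
\]
Taking logarithms, we obtain
\[
\Phi(K+tS)\le\Phi(K)+t^2-t\langle S,X-Y_K\rangle .
\]

Start from $K=0$. As long as some $S\in\pm\Pauli$ has $\langle S,X-Y_K\rangle>2t$, replace $K$ by $K+tS$. Each move lowers $\Phi$ by more than $t^2$, so there are at most $L/t^2$ moves. At the end $|\langle S,X-Y_K\rangle|\le2t$ for all $S\in\Pauli$. Hence
\[
x_j(S)=\max\{|\langle S,Y_K\rangle|-2t,\ 0\}
\]
lies between $x(S)-4t$ and $x(S)$, as required.

This function depends only on $K$, and $K/t$ is a sum of $\lfloor L/t^2\rfloor$ elements of $\pm\Pauli\cup\{0\}$. The number of possibilities is thus at most $(2d^2+1)^{L/t^2}\le\exp(2L^2/t^2)=\exp(32\cdot4^jL^2)$.
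\end{proof}

\subsection{The proof of Theorem \ref{Thm:RIP}\label{App:RIP}}

\begin{proof}
For $f:\Pauli\to\mathbb{R}$, let $\mu(f)=d^{-2}\sum_{S\in\Pauli}f(S)$ be its mean and $\hat\mu(f)=m^{-1}\sum_{i=1}^mf(S_i)$ its sample mean.

{\it One function}: The inequality $e^{a-a^2}\le1+a+a^2$ holds for \emph{all} real $a$. It follows from (\ref{Eq:exp}) if $|a|\le1$, and from $a-a^2\le0\le a+a^2$ otherwise. Thus $\mu(e^{\theta f-\theta^2f^2})\le\exp\mu(\theta f+\theta^2f^2)$ for every $\theta>0$. By independence,
\[
\mathbb{E}\exp\Bigl(m\theta\bigl[\hat\mu(f)-\mu(f)\bigr]-m\theta^2\bigl[\hat\mu(f^2)+\mu(f^2)\bigr]\Bigr)\le1 .
\]
Apply Markov's inequality for $f$ and for $-f$. For every $v>0$, with probability at least $1-2e^{-v}$,
\begin{equation}
|\hat\mu(f)-\mu(f)|\le\theta\bigl[\hat\mu(f^2)+\mu(f^2)\bigr]+\frac v{\theta m}.
\label{Eq:deviation}
\end{equation}

{\it The union bound}: Take the sets $\mathsf F_j$ of Lemma \ref{Lem:net}, which do not depend on the sample, and let $\mathsf F_0=\{0\}$. For each $j\ge1$ there are at most $e^{2h_j}$ functions $f=g^2-\tilde g^2$ with $g\in\mathsf F_j$ and $\tilde g\in\mathsf F_{j-1}$. Apply (\ref{Eq:deviation}) to all of them, with
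\[
v=uh_j,\qquad\theta=\eta\,2^j\sqrt{h_j},\qquad\text{where }\eta=\frac{\delta}{1152L^2}.
\]
Since $h_j\ge2^{j+2}\ge8j$ and $u-2\ge u/2$, the total failure probability is at most
\[
\sum_{j\ge1}2e^{-(u-2)h_j}\le\sum_{j\ge1}2e^{-4uj}\le e^{-u}.
\]
Assume from now on that none of these inequalities fails.

{\it Summing over scales}: Let $X\ne0$ satisfy $\|X\|_*\le\sqrt s\,\|X\|_F$, and scale it so that $\|X\|_*=1$. Put
\[
q=\mu(x^2)=\frac{\|X\|_F^2}d\ge\frac1{sd},\qquad\hat q=\hat\mu(x^2)=\frac{\|\A(X)\|_2^2}d .
\]
We must show that $|\hat q-q|\le\delta q$. Take $x_j$ from Lemma \ref{Lem:net}, let $x_0=0$, and put $f_j=x_j^2-x_{j-1}^2$. Then $x^2=\sum_{j\ge1}f_j$ pointwise on the finite set $\Pauli$. Moreover $|x_j-x_{j-1}|\le2^{1-j}$ and $0\le x_j+x_{j-1}\le2x$, so $f_j^2\le16\cdot4^{-j}x^2$. Summing (\ref{Eq:deviation}) over the $f_j$ gives
\[
|\hat q-q|\le\Bigl(16\eta(\hat q+q)+\frac u{\eta m}\Bigr)\sum_{j\ge1}2^{-j}\sqrt{h_j}.
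\]
Splitting the last sum at $j=2\log_2d$,
\[
\sum_{j\ge1}2^{-j}\sqrt{h_j}\le\sum_{j\ge1}\min\{6L,\ 2^{-j/2}d\}\le12L\log_2d+3\le18L^2 .
\]
By the choice of $\eta$ and the hypothesis on $m$, we conclude that
\[
|\hat q-q|\le\frac\delta4(\hat q+q)+\frac{20736\,uL^4}{\delta m}
\le\frac\delta4\Bigl(\hat q+q+\frac1{sd}\Bigr)
\le\frac{3\delta}4\,q+\frac14|\hat q-q| .
\]
Hence $|\hat q-q|\le\delta q$.
\end{proof}

\end{document}
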